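# Immobile Indices and Helton–Vinnikov Criteria for Feasible Sets of Linear Copositive Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which convex sets with nonempty interior are feasible sets of linear copositive problems when auxiliary variables are not allowed. Using immobile indices, we show without any constraint qualification that such a set is piecewise rigidly convex: it is semialgebraic, and near a generic boundary point it is defined by a real zero polynomial. The main results are two converses. In the plane, a closed convex set with nonempty interior is a copositive feasible set if and only if it is piecewise rigidly convex, or equivalently, a finite union of spectrahedra. In any dimension, piecewise rigid convexity is necessary and sufficient for a compact strictly convex body whose boundary consists of finitely many patches, provided that these lie on algebraic hypersurfaces without real projective singular points and satisfy a linear error bound. The systems constructed satisfy the Slater condition. The main tool is a tensor construction that replaces polynomial restrictions on the indices by linear ones.

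**Keywords** Copositive programming · Immobile indices · Spectrahedron · Rigid convexity · Hyperbolic polynomial

**Mathematics Subject Classification** 90C25 · 90C34 · 90C22 · 14P10

## 1 Introduction

Let $\mathcal S^p$ be the space of real symmetric matrices of order $p$, and let
$$\mathcal{COP}^p:=\{A\in\mathcal S^p:\ t^\top At\ge0\ \ \forall t\in\mathbb R^p_+\}.$$
A *pencil* is an affine map $\mathcal A(x)=A_0+\sum_{m=1}^nx_mA_m$ with values in $\mathcal S^p$. A linear copositive problem minimizes a linear function over
$$X=\{x\in\mathbb R^n:\ \mathcal A(x)\in\mathcal{COP}^p\}.\tag{1}$$
We call a set *copositive* if it has the form (1) for some $p$. The feasible sets $\{x:\mathcal A(x)\succeq0\}$ of semidefinite programming are the *spectrahedra*. They are copositive sets, as the pencil $\left(\begin{smallmatrix}\mathcal A&-\mathcal A\\-\mathcal A&\mathcal A\end{smallmatrix}\right)$ shows.

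Kostyukova, Tchemisova and Dudina [10] used the immobile indices of (1) to rewrite $X$ in a form suited to optimality criteria without constraint qualifications. Further descriptions of this kind appear in [9]. These results start from a given copositive system. They raise an intrinsic question: which sets have a copositive description at all, and what does this class add to the spectrahedra?

For spectrahedra in the plane, Helton and Vinnikov [6] answered the corresponding question. Their criterion is *rigid convexity*, a real-rootedness condition on the polynomial defining the entire boundary. In high dimension this condition is not sufficient, according to the recent preprint [14]. Projections of spectrahedra have a separate theory [5, 12, 18], and $\mathcal{COP}^5$ is not such a projection [2]. We know of no earlier characterization of copositive sets, even for $n=2$.

We show that, in two broad settings, the copositive criterion is rigid convexity of each boundary piece *separately*.

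- Piecewise rigid convexity is necessary for every copositive set with nonempty interior (Theorem 1).
- In the plane it is also sufficient, with no assumption on singularities or boundedness (Theorem 2).
- In any dimension it is sufficient for compact strictly convex bodies with finitely many boundary patches that lie on nonsingular hypersurfaces and satisfy a linear error bound (Theorem 3).

Necessity is the easy direction. It combines [10] with Hildebrand's results on minimal zeros [7].

The difficulty in the converse is that a spectrahedron describing one patch usually cuts off other parts of $X$. One must keep only some of its inequalities $t^\top\mathcal B(x)t\ge0$. The indices $t$ to be kept are selected by polynomial conditions, whereas a copositive system permits only polyhedral index sets. Proposition 2 removes this obstacle by passing to a high symmetric tensor power. Tensor sums of pencils were used for a different purpose in [13].

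We also need a local pencil for each patch (Proposition 1). This is a local form of the generalized Lax conjecture for nonsingular hypersurfaces, and we claim no priority for it. The idea of combining Bézoutians with a Positivstellensatz comes from Kummer [11]. We give a full proof based on the Hermitian Positivstellensatz of Quillen [15] and Catlin and D'Angelo [3].

Section 2 contains the definitions and the necessary condition. Sections 3 and 4 prove the two criteria. Section 5 gives examples, and Section 6 lists what remains open.

## 2 Feasible Sets of Linear Copositive Problems

### 2.1 Basic Definitions

Throughout, $n\ge2$ and $X\subset\mathbb R^n$ is closed and convex with nonempty interior. We write $\alpha_\pm=\max(\pm\alpha,0)$ and $u\cdot v=\sum u_iv_i$, also for complex vectors. Standard facts on semialgebraic sets are taken from [1].

A real polynomial $q$ of degree $d$ is *real zero at* $y$ if $q(y)\ne0$ and, for each $u\in\mathbb R^n$, the polynomial $\sigma\mapsto q(y+\sigma u)$ has only real roots. Equivalently, the homogenization
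$$h(z_0,\zeta)=z_0^d\,q(\zeta/z_0)$$
is *hyperbolic* with respect to $b=(1,y)$. This means that $h(b)\neq0$ and that $\sigma\mapsto h(z+\sigma b)$ has only real roots for every real $z$. By Gårding's theorem [4], the component of $\{h\ne0\}$ containing $b$ is then a convex cone, and $h$ is hyperbolic with respect to each of its points.

**Definition 1** The set $X$ is *rigidly convex at* $x^0\in\partial X$ if there are a neighborhood $U$ of $x^0$ and a polynomial $q$ with $\nabla q(x^0)\neq0$ such that $X\cap U=\{x\in U:q(x)\ge0\}$ and $q$ is real zero at every point of $U\cap\operatorname{int}X$. It is *piecewise rigidly convex* if it is semialgebraic and rigidly convex at a dense set of boundary points.

**Remark 1** Suppose that $X=\{q\ge0\}$ near $x^0$, with $q$ irreducible and $\nabla q(x^0)\ne0$. Then $q$ divides every polynomial that vanishes on $\partial X$ near $x^0$. Factors of real zero polynomials are real zero. Hence Definition 1 can be tested on this particular $q$.

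### 2.2 The Structure of the Boundary

Let $X$ have the form (1), and let $T$ be the standard simplex in $\mathbb R^p$. The normalized immobile index set is
$$T_{im}=\{t\in T:\ t^\top\mathcal A(x)t=0\ \ \forall x\in X\}.$$
By [10, Lemmas 1 and 2], the set $\operatorname{conv}T_{im}$ is empty or a polytope with vertices $\tau(j)$, $j\in J$, and for some $\varepsilon>0$,
$$X=\{x:\ \mathcal A(x)\tau(j)\ge0\ \ \forall j\in J,\quad t^\top\mathcal A(x)t\ge0\ \ \forall t\in T(\varepsilon)\}.\tag{2}$$
Here $T(\varepsilon)$ consists of the points of $T$ at distance at least $\varepsilon$ from $\operatorname{conv}T_{im}$. If $T_{im}=\emptyset$, then $J=\emptyset$ and $T(\varepsilon)=T$.

A *zero* of a copositive matrix $A$ is a point $t\in T$ with $t^\top At=0$. It is *minimal* if its support is minimal under inclusion. By [7], every zero is a convex combination of minimal zeros. Moreover, if $t$ is a minimal zero with support $I$, then the principal submatrix $A_I$ is positive semidefinite with kernel $\mathbb Rt_I$.

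**Theorem 1** *Let $X$ have the form (1) and nonempty interior. Outside a semialgebraic subset of dimension at most $n-2$, every point of $\partial X$ has a neighborhood in which $X$ coincides with a spectrahedron of order at most $p$. The set $X$ is piecewise rigidly convex.*

*Proof* The set $X$ is semialgebraic by quantifier elimination. Consider the finite list consisting of the scalar pencils $(\mathcal A(x)\tau(j))_k$ and the principal subpencils $\mathcal A_I(x)$. All of them are copositive on $X$. For a pencil $\mathcal B$ in this list, let $\Gamma_{\mathcal B}$ be the set of $x\in\partial X$ such that

- $\mathcal B(x)\succeq0$ and its kernel is spanned by a positive vector $t$;
- the affine function $t^\top\mathcal B(\cdot)t$ is nonconstant.

These semialgebraic sets cover $\partial X$. Indeed, let $x^0\in\partial X$. By (2) and the compactness of $T(\varepsilon)$, either a nonconstant function $(\mathcal A(x)\tau(j))_k$ vanishes at $x^0$, or $\mathcal A(x^0)$ has a zero in $T(\varepsilon)$. Such a zero lies outside $\operatorname{conv}T_{im}$. One of the minimal zeros in its decomposition is therefore not immobile, and its support $I$ gives $x^0\in\Gamma_{\mathcal A_I}$.

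Outside a semialgebraic set of dimension at most $n-2$, each boundary point $x^0$ is interior, relative to $\partial X$, to some $\Gamma_{\mathcal B}$. Near such a point, the smallest eigenvalue $\lambda(x)$ of $\mathcal B(x)$ is analytic and vanishes on $\partial X$. Its gradient at $x^0$ is that of $t^\top\mathcal B(\cdot)t$, where $\|t\|=1$.

Fix $\bar x\in\operatorname{int}X$. Since $t^\top\mathcal B(\bar x)t>0$, the derivative of $\lambda$ at $x^0$ in the direction $\bar x-x^0$ is positive. Near $x^0$, both $\partial X$ and $\{\lambda=0\}$ are graphs in this direction, so they coincide. Thus, locally,
$$X=\{x:\mathcal B(x)\succeq0\}=\{x:\det\mathcal B(x)\ge0\},\qquad \nabla\det\mathcal B(x^0)\neq0.$$
At nearby interior points $y$ we have $\mathcal B(y)\succ0$, so $\det\mathcal B$ is real zero at $y$. ∎

### 2.3 Polyhedral Index Sets

Let $\mathcal B$ be a pencil of order $r$ and $Q\subset\mathbb R^r$ a polytope. We call the pair $(\mathcal B,Q)$ *admissible* if, for every $t\in Q$, the affine function $t^\top\mathcal B(\cdot)t$ is nonconstant and nonnegative on $X$. The pair *touches* a point if one of these functions vanishes there.

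**Lemma 1** *If finitely many admissible pairs together touch every point of $\partial X$, then $X$ has a representation (1) that satisfies the Slater condition.*

*Proof* For each pair, let $W$ be the matrix whose columns are the vertices of $Q$. Form the block diagonal pencil with blocks $W^\top\mathcal B(x)W$. It is copositive at $x$ exactly when all the functions $t^\top\mathcal B(x)t$ are nonnegative. In particular, it is copositive on $X$ and strictly copositive at each $\bar x\in\operatorname{int}X$.

If $y\notin X$, the segment $[\bar x,y]$ crosses $\partial X$. A function that vanishes at the crossing point is positive at $\bar x$, hence negative at $y$. ∎

## 3 A Criterion for Problems with Two Variables

We use the Helton–Vinnikov theorem [6]: if $q\in\mathbb R[x_1,x_2]$ is real zero at $y$, then $q(x)/q(y)=\det\mathcal B(x)$ for a pencil with $\mathcal B(y)=I$.

**Theorem 2** *For a closed convex set $X\subset\mathbb R^2$ with nonempty interior, the following are equivalent:*

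*(a) $X$ is copositive;*

*(b) $X$ is piecewise rigidly convex;*

*(c) $X$ is a finite union of spectrahedra.*

*In this case $X$ has a representation (1) that satisfies the Slater condition.*

*Proof* Theorem 1 gives (a) ⇒ (b). If $X$ contains a line, it is a polyhedron and all assertions are clear.

Otherwise, the closed cone generated by $\{1\}\times X$ has a compact cross-section $X'$. Properties (a) and (c), and the Slater condition, pass between $X$ and $X'$. To see this, homogenize the pencils and add the inequality saying that the homogenizing variable is nonnegative. Property (b) passes to $X'$ because hyperbolicity is invariant under linear changes of coordinates, and the added boundary is at most a segment. We may therefore assume that $X$ is compact.

*(b) ⇒ (c).* Divide $\partial X$ by finitely many points, at least three, into open arcs. We can arrange that each arc lies on an irreducible curve $\{q=0\}$ and that $\nabla q\ne0$ along it.

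By Remark 1 and the Helton–Vinnikov theorem, some point of the arc lies on the boundary of a spectrahedron $S$ with nonempty interior and $\partial S\subset\{q=0\}$. Near a point of $\partial S$ where $\nabla q\neq0$, the curves $\partial S$ and $\{q=0\}$ coincide. The part of the arc lying in $\partial S$ is thus open and closed, so it is the whole arc.

If the arc is not straight, its closed convex hull is the intersection of $S$ with a half-plane bounded by its chord. The set $X$ is the union of these spectrahedra and the convex hull of the division points.

*(c) ⇒ (a).* Let $x^0\in\partial X$, and let $\gamma$ be one of the two boundary arcs issuing from $x^0$. By compactness and Lemma 1, it suffices to find an admissible pair touching an initial part of $\gamma$. If $\gamma$ begins with a segment, a scalar pencil does this.

Suppose that it does not. After shortening, $\gamma$ lies in one of the spectrahedra $S=\{x:\mathcal B(x)\succeq0\}\subset X$. Then $S$ has nonempty interior and $\gamma\subset\partial S$. Removing the common kernel, we may assume that $\mathcal B\succ0$ on $\operatorname{int}S$ [16].

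Choose affine coordinates in which $x^0=0$, the half-tangent of $\gamma$ is the positive $x_1$-axis, and $(0,1)\in\operatorname{int}S$. After a congruence,
$$\mathcal B(x)=(1-x_2)B_0+x_1B_1+x_2I,\qquad B_0\succeq0.$$
Along $\gamma$, put $\theta=x_1/(1-x_2)$. Then
$$\lambda(\theta):=\lambda_{\min}(B_0+\theta B_1)=-x_2/(1-x_2).$$
Hence $\lambda(0)=\lambda'(0+)=0$, and $\lambda(\theta)<0$ for small $\theta>0$.

By Rellich's theorem [8, Ch. II, §6], $B_0+\theta B_1$ has an orthonormal eigenbasis depending analytically on $\theta$. One of its vectors, $v(\theta)=v_0+\theta v_1+O(\theta^2)$, belongs to $\lambda(\theta)$ for all small $\theta\ge0$. Comparing coefficients gives
$$B_0v_0=0,\qquad B_0v_1+B_1v_0=0.$$
If $B_1v_0$ were zero, then $v_0$ would be an eigenvector with eigenvalue $0$ for every $\theta$. It would be orthogonal to $v(\theta)$ for small $\theta>0$, contradicting continuity. So $B_0v_1\ne0$, and
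$$v_0^\top B_1v_0=0,\qquad v_0^\top B_1v_1=-v_1^\top B_0v_1<0.$$

Take a closed cube $D$ centered at $v_1$ on which $v_0^\top B_1u<0$, and set
$$Q=\{v_0+\sigma u:\ 0\le\sigma\le\delta,\ u\in D\}.$$
For small $\delta>0$ we have $t^\top B_1t\le0$ on $Q$. The gradient of $t^\top\mathcal B(\cdot)t$ is then a positive multiple of $(-m,1)$, where $m\ge0$ is uniformly small.

Each such vector is an inner normal of $X$ at some point $x'\in\gamma$. Since $x'\in S$,
$$t^\top\mathcal B(x)t\ge t^\top\mathcal B(x')t\ge0\qquad\forall x\in X.$$
Thus $(\mathcal B,Q)$ is admissible. Finally, $v(\theta)\in Q$ for small $\theta\ge0$, so the pair touches an initial part of $\gamma$. ∎

The implication (a) ⇒ (c) fails in high dimension. A compact convex finite union of spectrahedra is a projection of a spectrahedron [5], and by [2] a compact base of $\mathcal{COP}^5$ is not. Condition (b) is the one that extends.

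## 4 A Criterion for Problems with Any Number of Variables

### 4.1 Boundary Patches and Their Properties

We call a polynomial *nonsingular* if its homogenization $h$ satisfies $\nabla h(z)\ne0$ at every nonzero *real* zero $z$.

**Definition 2** A *patch* of $X$ is a nonempty compact set $\Gamma\subset\partial X$ together with an irreducible polynomial $q$ such that $\nabla q\neq0$ on $\Gamma$ and the points near which $X=\{q\ge0\}$ are dense in $\Gamma$. The patch is *regular* if each $x^0\in\Gamma$ has a neighborhood $U$, polynomials $g_1,\dots,g_m$ that are nonnegative on $\Gamma\cap U$, and a constant $\kappa$ such that
$$\operatorname{dist}(x,\Gamma)\le \kappa\sum_j g_j(x)_-\qquad\text{for all }x\in U\text{ with }q(x)=0.\tag{3}$$

For example, (3) holds if $\Gamma$ is locally given by a system $q=0$, $g_j\ge0$ satisfying the Mangasarian–Fromovitz condition [17]. Adjacent patches may meet at an angle or tangentially.

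The next lemma collects the properties of hyperbolic polynomials that we need. Its last part is essentially the curvature property used in [12].

**Lemma 2** *Let $q$ be nonsingular of degree $d\ge2$, with $q(0)=0$. Suppose that $q$ is real zero at points of $\{q>0\}$ arbitrarily close to $0$. Let $h$ be its homogenization and $a=(1,0,\dots,0)$. Then:*

*(i) for every real $y\notin\mathbb Ra$, the polynomial $\sigma\mapsto h(y+\sigma a)$ is nonzero and has only real roots;*

*(ii) there is $b\in\mathbb R^{n+1}$ such that $\nabla h(a)\cdot b>0$ and $(\nabla h(z)\cdot a)(\nabla h(z)\cdot b)>0$ for every real zero $z\notin\mathbb Ra$ of $h$;*

*(iii) $\nabla^2q(0)$ is negative definite on $\nabla q(0)^\perp$.*

*Proof* We start with an observation. Let $f(\varepsilon,\sigma)$ be a real polynomial such that $f(\varepsilon,\cdot)$ is nonzero and has only real roots for all small real $\varepsilon$. If $f(0,0)=0$ and $\partial_\varepsilon f(0,0)\ne0$, then $0$ is a simple root of $f(0,\cdot)$. Indeed, if its multiplicity were $m\geq2$, then as $\delta\downarrow0$,
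$$\delta^{-m}f(\pm\delta^m,\delta\sigma)\to\pm c_1+c_2\sigma^m,\qquad c_1c_2\neq0.$$
For one choice of sign the limit has a nonreal root, contrary to Hurwitz's theorem.

Euler's identity gives $\nabla h(a)=(0,\nabla q(0))$, so $\nabla q(0)\ne0$. By Gårding's theorem, there is an open convex cone $\Lambda\subset\{h>0\}$ of hyperbolicity directions that contains $(1,x)$ whenever $x$ is small and $q(x)>0$. Fix $b\in\Lambda$.

Let $z\ne0$ be a real zero of $h$. The observation, applied to $h(z+\varepsilon\nabla h(z)+\sigma b)$, shows that $\nabla h(z)\cdot b\ne0$. Hence the number of positive roots of $\sigma\mapsto h(z+\sigma b)$ is locally constant on the set of nonzero real zeros. It equals $0$ at $a$ and $d-1$ at $-a$. Therefore $h$ does not vanish on any two-dimensional real subspace containing $a$. Since $a\in\operatorname{cl}\Lambda$, Hurwitz's theorem now gives (i).

For a real zero $z\notin\mathbb Ra$, the same observation gives $\nabla h(z)\cdot b'\neq0$ for every $b'\in[a,b]$. Also, $h(a+\sigma b)>0$ for $\sigma>0$, so the nonzero number $\nabla h(a)\cdot b$ is positive. This proves (ii).

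Let $u\ne0$ be orthogonal to $\nabla q(0)$. By (i), the observation applies to $q(\sigma(u+\varepsilon\nabla q(0)))/\sigma$ and gives $u^\top\nabla^2q(0)u\ne0$. If this number were positive, both points $(1,\pm\sigma u)$ would lie in $\Lambda$ for small $\sigma>0$. Their midpoint $a$ would then lie in $\Lambda$, which is false. ∎

**Lemma 3** *Let $X$ be compact, and let finitely many patches cover $\partial X$. Suppose that, for each patch $(\Gamma,q)$, the Hessian $\nabla^2q$ is negative definite on $(\nabla q)^\perp$ at every point of $\Gamma$. Then there is $c>0$ such that every patch satisfies*
$$\nabla q(x')\cdot(x-x')\ge c\|x-x'\|^2\qquad\forall x\in X,\ x'\in\Gamma.\tag{4}$$

*Proof* By Definition 2 and continuity, $\nabla q(x')$ is an inner normal of $X$ at each $x'\in\Gamma$.

Fix $x^0\in\partial X$, and let the last coordinate axis point from $x^0$ into $\operatorname{int}X$. Near $x^0$, the set $X$ is the epigraph of a convex function $f$. Each patch through $x^0$ lies locally on the graph of an analytic function $f_i$ with positive definite Hessian.

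On a short segment, $f$ agrees with one of the $f_i$ on each of finitely many subintervals. Its slope can only jump upwards. Hence $f$ is strongly convex near the point considered.

By compactness, there are $c',\delta>0$ such that $\nu\cdot(x-x')\ge c'\|x-x'\|^2$ whenever $\nu$ is a unit inner normal at $x'\in\partial X$, $x\in X$ and $\|x-x'\|\le\delta$. For general $x\in X$, apply this to $x'+\theta(x-x')$ with $\theta=\min(1,\delta/\operatorname{diam}X)$. ∎

### 4.2 Local Pencils

Let $q(x^0)=0$. A *local pencil* for $q$ at $x^0$ is a pencil $\mathcal B$ with the following properties:

- $\mathcal B(x)$ is singular at every real zero of $q$;
- $\mathcal B(x^0)\succeq0$, and its kernel is spanned by a unit vector $v_0$;
- $v_0^\top\mathcal B(x)v_0=\nabla q(x^0)\cdot(x-x^0)$.

**Proposition 1** *Under the hypotheses of Lemma 2, $q$ has a local pencil at $0$.*

*Proof* Let $V=\{z\in\mathbb C^{n+1}:h(z)=0\}$. We use two sets of variables, $z=(z_0,\zeta)$ and $y=(y_0,\eta)$. Let $e_0=a,e_1,\dots,e_n$ be the standard basis, and take $b$ from Lemma 2.

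*Step 1: two polynomial vectors.* For $j=0,\dots,n$, put
$$D_j=\int_0^1\nabla h\big((1-\sigma)y_jz+\sigma z_jy\big)\,d\sigma,\qquad K_j=z_jy_jD_j-\tfrac12\big(D_j\cdot(y_jz+z_jy)\big)e_j.$$
The vector $K_j$ is symmetric in $(z,y)$ and has bidegree $(d,d)$. Moreover,
$$K_j\cdot z=\tfrac12z_j\big(h(y_jz)-h(z_jy)\big),$$
and $K_j(z,z)=z_j^{d+1}\nabla h(z)$ for $z\in V$. Therefore $K:=\sum_j(K_j\cdot b)K_j$ is symmetric of bidegree $(2d,2d)$, and for $z,y\in V$,
$$K(z,y)\cdot z=0,\qquad K(z,z)=\Big(\sum_jz_j^{2d+2}\Big)(\nabla h(z)\cdot b)\,\nabla h(z).\tag{5}$$

Define a second symmetric vector $K'$, of bidegree $(2,2)$, by
$$K'(z,y)\cdot u=-\det\begin{pmatrix}z\cdot z&z\cdot y&z\cdot a\\ y\cdot z&y\cdot y&y\cdot a\\ u\cdot z&u\cdot y&u\cdot a\end{pmatrix}.$$
It satisfies $K'\cdot z=0$, $K'(z,z)=0$ and $K'\cdot a=(\zeta\cdot\eta)^2-(\zeta\cdot\zeta)(\eta\cdot\eta)$.

*Step 2: a positive definite matrix.* Put $F=K\cdot a$. By (5) and symmetry, $F(z_0a,y)$, $F(z,y_0a)$ and $F(z_0a,y_0a)$ vanish for $z,y\in V$. Every monomial of
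$$F(z,y)-F(z_0a,y)-F(z,y_0a)+F(z_0a,y_0a)$$
contains a coordinate of $\zeta$ and a coordinate of $\eta$. Hence
$$K\cdot a=\eta^\top C(z,y)\zeta\quad\text{on }V\times V,\tag{6}$$
where $C$ is a matrix of real polynomials of bidegree $(2d-1,2d-1)$. We may assume that $C(z,y)^\top=C(y,z)$.

Write $h(z)=r(z)\cdot\zeta$, where $r$ is a vector of real forms of degree $d-1$. Then $r(a)=\nabla q(0)$. Set
$$P=(z\cdot y)^{2d-2}\big(2(\zeta\cdot\eta)I-\zeta\eta^\top-\eta\zeta^\top\big)+(z\cdot y)^{d-1}h(z)h(y)I+(z\cdot y)^d\,r(y)r(z)^\top.$$
This matrix has the same bidegree as $C$, and
$$\eta^\top P\zeta=(z\cdot y)^{2d-2}K'\cdot a\quad\text{on }V\times V.\tag{7}$$

For $y=\bar z$, both $C$ and $P$ are Hermitian, and each of the three terms of $P$ is positive semidefinite. We claim that for nonzero complex $z$ and $u$,
$$u^*P(z,\bar z)u=0\ \Longrightarrow\ u^*C(z,\bar z)u>0.\tag{8}$$
The premise implies that $h(z)=0$ and $r(z)\cdot u=0$.

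Suppose that $\zeta\neq0$. By the equality case of the Cauchy–Schwarz inequality, $u$ is proportional to both $\zeta$ and $\bar\zeta$. Rescaling $z$ and $u$, we may assume that $u=\zeta$ is real. Then $z_0$ is real by Lemma 2(i). Now (5), (6) and Lemma 2(ii) give $u^\top Cu=K(z,z)\cdot a>0$.

Suppose that $\zeta=0$. We may take $z=a$, and then $\nabla q(0)\cdot u=0$. For small real $x$ with $q(x)=0$, Euler's identity and Taylor's formula give
$$\nabla h(1,x)\cdot a=-x\cdot\nabla q(x)=-\tfrac12x^\top\nabla^2q(0)x+o(\|x\|^2).$$
Substitute this into (5) and (6), divide by $\|x\|^2$, and let $x\to0$ along $\{q=0\}$. By Lemma 2(ii) and (iii), the real symmetric matrix $C(a,a)$ is positive definite on $\nabla q(0)^\perp$. It is then positive definite on the complexification too. This proves (8).

By (8) and compactness, there are $M,\delta>0$ such that
$$(C+MP)(z,\bar z)-\delta\|z\|^{4d-2}I\succ0\qquad\forall z\ne0.\tag{9}$$

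*Step 3: the pencil.* We use the following theorem [3]. If a Hermitian matrix $G(z,\bar z)$ of bihomogeneous polynomials of a common bidegree $(l,l)$ is positive definite for $z\neq0$, then $\|z\|^{2N}G=R(z)^*R(z)$ for some $N$ and some matrix $R$ of homogeneous holomorphic polynomials.

Apply it to (9), and put $k=N+2d$. Let $m(z)$ be the vector of all monomials of degree $k$. Define a real symmetric matrix $\Omega$ by
$$m(y)^\top\Omega\, m(z)=(z\cdot y)^N\eta^\top(C+MP)\zeta.$$
For $y=\bar z$, this equals $\|R(z)\zeta\|^2+\delta\|z\|^{2k-2}\|\zeta\|^2$. The first summand has a positive semidefinite coefficient matrix. The second has a diagonal one, with positive entries for all monomials except $z_0^k$. Both vanish at $a$. Hence $\Omega\succeq0$ and $\ker\Omega=\mathbb R\,m(a)$.

Next, define real symmetric matrices $H(u)$, linear in $u\in\mathbb R^{n+1}$, by
$$m(y)^\top H(u)m(z)=(z\cdot y)^N\big(K+M(z\cdot y)^{2d-2}K'\big)\cdot u.$$
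Since $V$ is invariant under conjugation, the complex span of $m(V)$ is the complexification of a real subspace $E$. Let $\mathcal B(x)$ be the matrix of the bilinear form $H(1,x)$ restricted to $E$, in an orthonormal basis.

By (6) and (7), $\mathcal B(0)$ is the restriction of $\Omega$. It is therefore positive semidefinite with kernel $\mathbb R\,m(a)$. If $x$ is real and $q(x)=0$, then (5) and $K'\cdot z=0$ give $m(y)^\top H(1,x)m(1,x)=0$ for all $y\in V$. So $m(1,x)\in\ker\mathcal B(x)$. Finally,
$$m(a)^\top H(1,x)m(a)=(\nabla h(a)\cdot b)\,(\nabla q(0)\cdot x).$$
Dividing $\mathcal B$ by $\nabla h(a)\cdot b>0$ completes the proof. ∎

### 4.3 Linearization of the Index Constraints

**Proposition 2** *Let $X$ be compact, and let $(\Gamma,q)$ be a regular patch satisfying (4). Let $x^0\in\Gamma$. Suppose that $\nabla^2q(x^0)$ is negative definite on $\nabla q(x^0)^\perp$ and that $q$ has a local pencil at $x^0$. Then some admissible pair touches all points of $\Gamma$ near $x^0$.*

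*Proof* Assume that $x^0=0$. Let $\mathcal B(x)=B_0+\sum x_iB_i$ be the local pencil, of order $r$, with $v_0=(1,0,\dots,0)$. Its smallest eigenvalue $\lambda(x)$ is analytic near $0$, vanishes there on $\{q=0\}$, and has gradient $\nabla q(0)$ at $0$. Thus $\{\lambda=0\}=\{q=0\}$ near $0$.

This hypersurface contains no segment through $0$, so $r\ge2$. Let $\gamma>0$ be the second smallest eigenvalue of $B_0$.

For $x'\in\Gamma$ near $0$, the kernel of $\mathcal B(x')$ is spanned by a vector $v(x')=(1,\omega(x'))$, where $\omega(x')\to0$ as $x'\to0$. The affine function $v(x')^\top\mathcal B(\cdot)v(x')$ vanishes at $x'$. Its gradient is $\|v(x')\|^2\nabla\lambda(x')$, which is a multiple of $\nabla q(x')$ with factor tending to $1$. By (4),
$$v(x')^\top\mathcal B(x)v(x')\ge\tfrac c2\|x-x'\|^2\qquad\forall x\in X.\tag{10}$$

*Step 1: polynomial constraints on the index.* We construct finitely many polynomials $f_i$ on $\mathbb R^{r-1}$ and a constant $\kappa_0>0$ with two properties. First, $f_i(0)=0$, and $f_i(\omega(x'))\ge0$ for $x'\in\Gamma$ near $0$. Second, for small $\omega$ and $w=(1,\omega)$,
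$$w^\top\mathcal B(x)w\ge-\kappa_0\,\rho(\omega)^2\quad\forall x\in X,\qquad\text{where }\rho(\omega):=\max_if_i(\omega)_-.\tag{11}$$

Write $\mathcal B(x)w=B_0w+L(\omega)x$, where $L(\omega)=[B_1w,\dots,B_nw]$. The matrix $L(0)$ has full column rank, since otherwise $\lambda$ would vanish on a segment through $0$. The rational map
$$\xi(\omega)=-(L^\top L)^{-1}L^\top B_0w$$
is therefore defined near $0$, and $\xi(\omega(x'))=x'$.

Take the polynomials $g_j$ from (3), discarding those with $g_j(0)>0$. Let the $f_i$ be the functions
$$\pm q(\xi(\omega)),\qquad g_j(\xi(\omega)),\qquad\pm\big(\mathcal B(\xi(\omega))w\big)_l\quad(l=1,\dots,r),$$
multiplied by a power of $\det(L^\top L)$ that clears the denominators. The first property is immediate.

Since $\nabla q(0)\neq0$, the point $\xi(\omega)$ is within $O(\rho)$ of $\{q=0\}$. By (3), it is within $O(\rho)$ of some $x'\in\Gamma$. Put $u=w-v(x')$. Then $\mathcal B(x')u=\mathcal B(x')w=O(\rho)$. Since $u\perp v_0$ and $\mathcal B(x')$ is uniformly positive definite on $v_0^\perp$, we obtain $\|u\|=O(\rho)$. For $x\in X$, inequality (10) yields
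$$\begin{aligned}w^\top\mathcal B(x)w&=v(x')^\top\mathcal B(x)v(x')+2u^\top\big(\mathcal B(x)-\mathcal B(x')\big)v(x')+u^\top\mathcal B(x)u\\&\ge\tfrac c2\|x-x'\|^2-O(\rho\|x-x'\|)-O(\rho^2).\end{aligned}$$
The constants are uniform because $X$ is compact. Completing the square proves (11).

*Step 2: a symmetric tensor power.* For an integer $k$, let $\mathcal B^{[k]}(x)$ be the restriction of
$$\sum_{j=1}^kI^{\otimes(j-1)}\otimes\mathcal B(x)\otimes I^{\otimes(k-j)}$$
to the symmetric tensors. This is again a pencil. With $s_0=v_0^{\otimes k}$,
$$\mathcal B^{[k]}(0)\succeq\gamma\,(I-s_0s_0^\top).\tag{12}$$

Now let $w=w_0(1,\omega)$ range over a neighborhood of $v_0$. In the standard orthonormal basis of the symmetric tensors, $w^{\otimes k}$ has coordinates
$$c_\beta\,w_0^k\,\omega^\beta,\qquad c_\beta^2=\frac{k!}{(k-|\beta|)!\,\beta!},\qquad\beta\in\mathbb N^{r-1},\ |\beta|\le k.$$
Let $\mathcal T_w$ be the image of the derivative of the map $w\mapsto w^{\otimes k}$. It contains $w^{\otimes k}$. It also contains $\mathcal B^{[k]}(x)w^{\otimes k}$, which is the derivative in the direction $\mathcal B(x)w$. The space $\mathcal T_{v_0}$ is spanned by the basis vectors with $|\beta|\le1$.

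Assume that $k\ge2+\max_i\deg f_i$. Write $f_i=\sum_\beta f_{i\beta}\omega^\beta$, and let $G_i$ be the tensor with coordinates $f_{i\beta}/c_\beta$. Then
$$G_i\cdot w^{\otimes k}=w_0^kf_i(\omega).$$
For $2\le|\beta|\le k-2$ we have $c_\beta^2\ge\binom k2\ge k^2/4$. Hence there is $\kappa_1>0$, *independent of $k$*, such that
$$\operatorname{dist}(G_i,\mathcal T_{v_0})<\kappa_1/k\qquad\forall i.\tag{13}$$
Fix $k$ so large that also $k\ge4\kappa_0\kappa_1^2/\gamma$. Consider the polytope
$$Q=\{s:\ \|s-s_0\|_\infty\le\delta,\quad G_i\cdot s\ge0\ \ \forall i\}.$$

*Step 3: admissibility for small $\delta$.* The map $w\mapsto w^{\otimes k}$ is an immersion at $v_0$. Every $s\in Q$ can therefore be written as
$$s=w^{\otimes k}+\nu,\qquad\nu\perp\mathcal T_w,$$
where $w\to v_0$ uniformly as $\delta\to0$. Since $\mathcal B^{[k]}(x)w^{\otimes k}\in\mathcal T_w$, the cross term vanishes for every $x$:
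$$s^\top\mathcal B^{[k]}(x)s=k\|w\|^{2k-2}\,w^\top\mathcal B(x)w+\nu^\top\mathcal B^{[k]}(x)\nu.\tag{14}$$

For small $\delta$, inequality (13) also holds with $\mathcal T_w$ in place of $\mathcal T_{v_0}$. The constraints $G_i\cdot s\geq0$ then give
$$\rho(\omega)\le w_0^{-k}\,\kappa_1\|\nu\|/k.$$
By (11), for $x\in X$ and small $\delta$, the first term in (14) is at least
$$-\Big(\frac{\|w\|}{w_0}\Big)^{2k-2}\frac{\kappa_0\kappa_1^2}{k}\|\nu\|^2\ \ge\ -\frac{2\kappa_0\kappa_1^2}{k}\|\nu\|^2\ \ge\ -\frac\gamma2\|\nu\|^2.$$
By (12) and $\nu\perp w^{\otimes k}$, there is an open neighborhood $U$ of $0$ on which the second term is at least $\frac\gamma2\|\nu\|^2$ for all small $\delta$. So (14) is nonnegative on $X\cap U$.

On the compact set $X\setminus U$, inequality (4) gives
$$s_0^\top\mathcal B^{[k]}(x)s_0=k\,\nabla q(0)\cdot x\ge kc\|x\|^2>0.$$
After decreasing $\delta$, all the functions (14) are positive there, and their gradients are close to $k\nabla q(0)\neq0$. Thus $(\mathcal B^{[k]},Q)$ is admissible.

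For $x'\in\Gamma$ near $0$, the tensor $v(x')^{\otimes k}$ belongs to $Q$ and to $\ker\mathcal B^{[k]}(x')$. Hence the pair touches $x'$. ∎

### 4.4 The Criterion

**Theorem 3** *Let $X\subset\mathbb R^n$ be compact and strictly convex, with nonempty interior. Suppose that $\partial X$ is covered by finitely many regular patches whose polynomials are nonsingular. Then $X$ is copositive if and only if it is piecewise rigidly convex. In this case it has a representation (1) that satisfies the Slater condition.*

*Proof Necessity.* This is Theorem 1.

*Sufficiency.* Let $(\Gamma,q)$ be one of the patches, and let $x^0\in\Gamma$. Strict convexity gives $\deg q\ge2$. Arbitrarily close to $x^0$ there are open pieces of $\partial X$ along which $X=\{q\ge0\}$. Each contains a point at which $X$ is rigidly convex. By Remark 1, $q$ is real zero at points of $\{q>0\}$ arbitrarily close to $x^0$.

Thus, after a translation, Lemma 2 applies at every point of every patch. Part (iii) of that lemma and Lemma 3 give (4). Proposition 1 supplies a local pencil at $x^0$. Proposition 2 then supplies an admissible pair touching a neighborhood of $x^0$ in $\Gamma$. Finitely many such neighborhoods cover the patches, and Lemma 1 completes the proof. ∎

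## 5 Examples

In the plane, the convex hull of finitely many ellipses is bounded by segments and elliptic arcs. It is copositive by Theorem 2. The set $\{x_1^4+x_2^4\le1\}$ is not copositive, because its irreducible boundary polynomial is not real zero at any interior point. Both sets are projections of spectrahedra [18].

The next example has a nonplanar seam between its patches. In $\mathbb R^3$, let $g(x)=x_2-x_1^2$ and
$$\begin{aligned}X_1&=\{x:\ \|x\|\le1,\ (1-\|x\|^2)(4-\|x\|^2)\ge\varepsilon\, g(x)_+^2\},\\ X_2&=\{x:\ 1-\|x\|^2\ge\varepsilon\, g(x)_+^2\}.\end{aligned}$$
The functions $g_+^2$ and $g_+^2/(4-\|x\|^2)$ have Lipschitz gradients near the unit ball. For small $\varepsilon>0$, both sets are therefore strictly convex bodies with $C^1$ boundary. Both agree with the ball where $g\le0$.

*The set $X_1$ is copositive.* Put $p_\varepsilon=(1-\|x\|^2)(4-\|x\|^2)-\varepsilon g^2$. For small $\varepsilon$ and every real unit vector $\zeta$, the homogenization of $p_\varepsilon$ has four simple real roots in $z_0$. Hence $p_\varepsilon$ is nonsingular, and it is real zero at all points inside its inner oval $O$. The same holds for its irreducible factor that vanishes on $O$.

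The boundary of $X_1$ consists of the patches $\{\|x\|=1,\ g\le0\}$ and $O\cap\{g\ge0\}$. The two surfaces are tangent along the seam, and $\nabla g$ is not normal to them there. Both patches are therefore regular, and Theorem 3 applies.

*The set $X_1$ is not a spectrahedron.* Otherwise it would be defined by a pencil that is positive definite on $\operatorname{int}X_1$. The determinant would vanish on $O\cap\{g\geq0\}$, hence on all of $O$. But the points of $O$ with $g<0$ are interior to $X_1$.

*The set $X_2$ is not copositive.* Where $g>0$, its boundary lies on the irreducible quartic $1-\|x\|^2-\varepsilon g^2$. All real zeros of this polynomial lie in the unit ball, where it is strictly concave. A generic line through a point at which it is positive thus carries two real and two nonreal zeros. Theorem 1 and Remark 1 exclude a representation (1) of any order.

## 6 Conclusions and Open Questions

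A semidefinite constraint requires all boundary pieces of its feasible set to be real zero with respect to a common point. A copositive constraint imposes this condition on each piece separately. For planar sets, and for the bodies of Theorem 3 in every dimension, it imposes nothing else.

The proofs give no explicit bound on the order of the resulting pencil, and they do not concern representations with auxiliary variables. For $n\ge3$, the criterion is proved only under the hypotheses of Theorem 3. The following questions remain:

- Can the error bound (3) be dropped from Theorem 3?
- Which conditions are needed for ruled patches and for hypersurfaces with real singular points?
- How does the least order of a planar representation depend on the number and the degrees of the boundary arcs?
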